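\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{Multigrid methods for banded Toeplitz systems with real size reduction and prescribed coarse symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual structure preserving projectors for Toeplitz matrices reduce the size by an integer factor, change the symbol, and fail when two zeros are mirror points. We show that an integer factor is forced if one sparse projector has to preserve the structure for all symbols, and that all three restrictions disappear for a single given symbol. Let $f$ and $h$ be nonnegative trigonometric polynomials in one variable, scalar or matrix-valued, whose determinants do not vanish identically. Let $n/k$ range over a compact subset of $(1,\infty)$, with $k$ large. We prove that uniformly banded and stable projectors with the approximation property and with $P^HT_n(f)P=T_k(h)$ exist if and only if the zeros of $f$ and $h$ have the same list of orders. The positions of the zeros play no role, and $h=f$ is always allowed. For the projectors that we construct, and with standard smoothers, the V-cycle has linear cost and a convergence rate independent of the size and of the number of levels. The proofs are carried out for the Toeplitz matrices themselves, boundaries included.
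\end{abstract}

\noindent{\bf AMS SC:} 65N55, 65F10, 15B05.

\section{Introduction}\label{intro}

A multigrid method for a Toeplitz matrix $T_n(f)$ is particularly convenient when the Galerkin coarse matrix $P^HT_n(f)P$ is again Toeplitz. Since \cite{FS}, the projector $P$ has been built by multiplying a banded Toeplitz matrix by a downsampling matrix, and the cutting matrices of \cite{ADS} make the coarse structure exact. The two-grid method is analysed in \cite{Se}, the V-cycle in \cite{ADS,AD,CDRT}, and matrix-valued symbols in \cite{DFFSS,BDFF,BDFF2}. These V-cycle proofs are set in matrix algebras, such as the circulants.

Donatelli, Serra-Capizzano and Sesana \cite{DSS} introduced projectors that divide the size by an integer $g\ge2$. Their analysis shows what the construction imposes. The size must have a special form, such as $3^\alpha-\xi$. The coarse symbol is in general a new function, whose zeros are those of $f$ multiplied by $g$. Finally, no two zeros may differ by a multiple of $2\pi/g$, so that $g$ has to be adapted to $f$. Other treatments of such mirror points are given in \cite{CCS,HS}. In \cite{HS} the Galerkin matrix is also replaced by a ``natural'' Toeplitz coarse operator. Non-integer coarsening factors have been studied for the Poisson equation, by local Fourier analysis and experiments, in \cite{LH}.

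Here we reverse the problem. \emph{Given $T_n(f)$, which Toeplitz matrices $T_k(h)$ are its Galerkin coarse matrices for a good sparse projector? Must $n/k$ be close to an integer, and can $h$ be equal to $f$?} By good we mean banded, well conditioned, and satisfying the approximation property, all uniformly in the size. The equality $h=f$ is classical for special symbols and integer ratios, for instance for the stiffness matrices of nested spline spaces. We do not know of an earlier treatment of the general question.

We answer it for unilevel banded Toeplitz and block Toeplitz matrices whose symbol is nonnegative and not identically singular.
\begin{itemize}
\item A sparse projector that preserves the Toeplitz structure for \emph{every} scalar symbol is necessarily of the kind used in \cite{DSS}, with an integer $g$ (Proposition~\ref{rigid}).
\item For a \emph{given} symbol, every ratio $n/k$ in a fixed compact subset of $(1,\infty)$ is possible once $k$ is large. The coarse symbols that occur are exactly those whose zeros have the same list of orders as the zeros of $f$ (Theorem~\ref{main}).
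\item With the projectors so obtained and Richardson, Gauss--Seidel or conjugate gradient smoothing, the V-cycle converges at a rate independent of the size and of the number of levels (Theorem~\ref{vcycle}).
\end{itemize}
Thus each of these matrices has an optimal Galerkin V-cycle with the same stencil on all levels, for any real size reduction $g>1$ and wherever the zeros are.

The construction starts from a factorization $f=q^Hq$ and looks for a banded isometry between the factored variables. Integrating an orthonormal system to obtain a prescribed stiffness matrix is an idea from wavelet Galerkin methods \cite{XS}. Orthonormal filter banks with rational sampling factors and vanishing moments are designed in \cite{Blu,BS}. Our isometry is a product of two staggered block diagonal matrices, as in lapped transforms \cite{Ma,St}. We prove that its blocks can be chosen to match two arbitrary kernels of the same type, at an arbitrary real rate.

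Section~\ref{sec:toep} collects the facts on Toeplitz and Laurent matrices that we need, and Section~\ref{sec:mg} describes the iterations. In Section~\ref{sec:proj} we construct the projectors and classify the coarse symbols. Section~\ref{sec:conv} contains the convergence proof, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:final} lists open problems.

\section{Toeplitz matrices and related operators}\label{sec:toep}

A trigonometric polynomial $f(x)=\sum_j a_je^{\ii jx}$ with $a_j\in\C^{m\times m}$ is called \emph{admissible} if $f(x)$ is Hermitian nonnegative definite for all real $x$ and $\det f\not\equiv0$. The scalar case is $m=1$. We regard the Laurent matrix $L(f)=[a_{r-s}]_{r,s\in\Z}$ as a scalar matrix indexed by $\Z$, so that block $j$ of a sequence consists of the entries $mj,\dots,mj+m-1$. The Toeplitz matrix $T_n(f)$ is the principal submatrix with indices $0,\dots,n-1$. Hence $n$ always counts scalar unknowns. Vectors of $\C^n$ are extended by zero to $\Z$. We write $\|z\|$ for the norm of $\ell^2=\ell^2(\Z)$, $\|z\|_I$ for the norm of the entries with index in $I$, and $\|u\|_A^2=u^HAu$ for a positive definite matrix $A$.

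By Rellich's theorem \cite[Ch.~II, \S6]{Ka}, a Hermitian matrix that depends analytically on a real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

\begin{definition}
For each zero of $\det f$ in $[0,2\pi)$, consider the analytic eigenvalues of $f$ that vanish there. Number them all by $a=1,\dots,s$, and let the $a$th vanish at $x_a$ with order $2r_a$. The \emph{type} of $f$ is the unordered list $\{2r_1,\dots,2r_s\}$, with repetitions.
\end{definition}

For $m=1$ this is the list of the orders of the zeros. For $m>1$ some of the points $x_a$ may coincide.

A matrix $X=[X_{ij}]_{i,j\in\Z}$ is \emph{$g$-banded with constant $c$}, for a real $g>0$, if $|X_{ij}|\le c$ and $X_{ij}=0$ for $|i-gj|>c$. Such matrices act on arbitrary sequences and are bounded on $\ell^2$. The conjugate transpose $X^H$ is $1/g$-banded, and the slopes multiply in a product. All the resulting constants are uniform when the slopes stay in a compact subset of $(0,\infty)$.

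By the matrix Fej\'er--Riesz theorem \cite{Ro}, an admissible symbol can be written as $f=q^Hq$ with $q$ an $m\times m$ trigonometric polynomial. We fix such a factor and put $D=D_f=L(q)$. Then
\[
L(f)=D^HD,\qquad \|u\|_{T_n(f)}=\|Du\|\quad(u\in\C^n).
\]
The operator $D$ is injective on $\ell^2$, so $T_n(f)$ is positive definite. The identities
\begin{equation}\label{adj}
L(\operatorname{adj}q)\,D=L(\det q\cdot I_m),\qquad L(\operatorname{adj}q^H)\,D^H=L(\det q^H\cdot I_m)
\end{equation}
reduce equations for $D$ and $D^H$ to scalar recurrences.

Let $N=N_f$ be the space of all sequences $\varphi$ with $D^H\varphi=0$. By \eqref{adj} there is an integer $\lambda_0\ge1$ such that any $\lambda_0$ consecutive entries determine an element of $N$. The block shift $S=L(e^{\ii x}I_m)$ is invertible on the finite-dimensional space $N$. We split
\[
N=K\oplus K',
\]
where $K=K_f$ is the sum of the generalized eigenspaces of $S$ with eigenvalues of modulus one, and $K'=K'_f$ is the sum of the others. So $K$ consists of the elements of $N$ of polynomial growth.

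\begin{lemma}\label{kernel}
We have $\dim K=r_1+\dots+r_s$. There is a $1$-banded matrix $B=B_f$ that commutes with $D$, is normal and invertible on $\ell^2$, and satisfies $B^H=I$ on $K$ and $B^H=0$ on $K'$.
\end{lemma}

\begin{proof}
Bring $q^H$ to Smith form over the Laurent polynomials in $e^{\ii x}$. The invertible factors act bijectively on sequences and commute with $S$. Hence the characteristic polynomial of $S$ on $N$ is $\det q^H$, up to a monomial factor. Since $|\det q|^2=\det f$, it has $\sum r_a$ roots on the unit circle.

Let $\chi,\chi'$ be the characteristic polynomials of $S$ on $K,K'$, and choose polynomials with $\pi\chi+\pi'\chi'=1$. The function $\pi/\chi'$ is continuous on the unit circle. If the Laurent polynomial $\pi''$ approximates it well enough, then
\[
b=1-(\pi-\pi''\chi')\chi=(\pi'+\pi''\chi)\chi'
\]
satisfies $|b-1|\le1/2$ on the circle. Take $B=b(S)^H$.
\end{proof}

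\begin{lemma}\label{division}
Let $X$ be $g$-banded with constant $c$.
\begin{itemize}
\item[1.] If $X^HN=0$, then $X=DY$ with $Y$ $g$-banded.
\item[2.] If $X^HK=0$, then $BX=DY$ with $Y$ $g$-banded.
\end{itemize}
The constant of $Y$ depends only on $c$, $D$ and $B$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the space of finitely supported sequences. Its linear functionals are given by arbitrary sequences, and those vanishing on $D\mathcal F$ are given by $N$. In case 1, each column of $X$ therefore belongs to $D\mathcal F$. A power of $S$ moves it into a fixed finite-dimensional subspace of $D\mathcal F$. On this subspace $D^{-1}$ is bounded, and its values have a common finite support. This proves item 1. Item 2 follows because $(BX)^HN=X^HK$.
\end{proof}

To describe the boundaries of a problem of size $n$, we use the \emph{depth}
\[
\rho_n(i)=\max\{0,\min\{i,n-i\}\},\qquad i\in\Z .
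\]
For $M>0$, let $\|z\|_{<M}$ and $\|z\|_{\ge M}$ be the norms of the entries of depth $<M$ and $\ge M$. For every $M$ there are $M'$ and $C$, independent of $n$, such that
\begin{equation}\label{subst}
\|u\|_{<M}\le C\|Du\|_{<M'},\qquad u\in\C^n .
\end{equation}
Indeed, by the first identity in \eqref{adj}, the first entries of $u$ are obtained from the first entries of $Du$ by forward substitution. The last ones are obtained by backward substitution.

\section{Two-grid and multigrid iterations}\label{sec:mg}

Let $n_0>n_1>\dots>n_{l_*}$, let $A_0$ be positive definite of order $n_0$, let $P_l\in\C^{n_l\times n_{l+1}}$ have full rank, and put $A_{l+1}=P_l^HA_lP_l$. One cycle for $A_lu=b$, with $\theta\ge1$ recursive calls, is the following.
\begin{center}
\begin{tabular}{l}
$u\leftarrow{\rm MGM}(l,u,b)$\\[0.5ex]
\hline
If $l=l_*$, solve $A_lu=b$. Otherwise:\\
\quad 1. apply the pre-smoother to $u$;\\
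\quad 2. set $d=P_l^H(b-A_lu)$ and $v=0$;\\
\quad 3. repeat $\theta$ times $v\leftarrow{\rm MGM}(l+1,v,d)$;\\
\quad 4. replace $u$ by $u+P_lv$ and apply the post-smoother.
\end{tabular}
\end{center}
The two-grid method (TGM) is the case $l_*=1$, and the V-cycle is the case $\theta=1$. Errors are taken as solution minus iterate.

Of the post-smoother we only ask that it does not increase the energy norm of the error. If the pre-smoother for $A=A_l$ changes the error $e$ into $\tilde e$, and $\delta=\|e\|_A^2-\|\tilde e\|_A^2$, we ask that
\begin{equation}\label{smooth}
\alpha\|A\tilde e\|^2\le\delta,\qquad \|e-\tilde e\|_A^2\le\beta\delta,
\end{equation}
with constants $\alpha>0$ and $\beta\ge1$. Neither smoother has to be linear.

\begin{lemma}\label{smoothers}
Let $A=T_n(f)$ with $f$ admissible, and let $F=\max_x\|f(x)\|$. Then \eqref{smooth} holds, with constants independent of $n$, for
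\begin{itemize}
\item[1.] $\nu\ge1$ Richardson steps with $0<\omega\le1/F$, where $\alpha=2\nu\omega$ and $\beta=1$;
\item[2.] one Gauss--Seidel sweep;
\item[3.] one or more conjugate gradient steps.
\end{itemize}
\end{lemma}

\begin{proof}
After diagonalization, item 1 follows from $(1+2\nu t)(1-t)^{2\nu}\le1$ and $(1-t)^2\le1-t^2$ on $[0,1]$. For item 2, let $W$ be the lower triangular part of $A$ and $y=e-\tilde e=W^{-1}Ae$. Then $\delta=y^H\operatorname{diag}(A)y$ and $A\tilde e=(W-A)y$. The matrices $A$, $W$ and $\operatorname{diag}(A)^{-1}$ are bounded uniformly in $n$. For item 3, we have $\delta=\|e-\tilde e\|_A^2$, and the first step gives $\delta\ge\|Ae\|^2/F$. Hence $\|A\tilde e\|\le\|Ae\|+\|A(e-\tilde e)\|\le2\sqrt{F\delta}$.
\end{proof}

The requirements on the projector are as follows.

\begin{definition}\label{good}
A matrix $P\in\C^{n\times k}$ \emph{reduces $T_n(f)$ to $T_k(h)$ with constant $\gamma$} if
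\begin{align}
&P^HT_n(f)P=T_k(h),\tag{P1}\\
&P_{ij}=0\quad\text{for }|i-(n/k)j|>\gamma,\tag{P2}\\
&\gamma^{-1}\|v\|\le\|Pv\|\le\gamma\|v\|\quad\text{for all }v\in\C^k,\tag{P3}\\
&\min_{v\in\C^k}\|u-Pv\|^2\le\gamma\|u\|^2_{T_n(f)}\quad\text{for all }u\in\C^n.\tag{P4}
\end{align}
\end{definition}

Conditions (P3) and (P4) play the role of the two TGM conditions of \cite{DSS}. Condition (P4) is the approximation property of Ruge and St\"uben \cite{RS}. By their theorem, if it holds and the post-smoother $V$ satisfies $\|Ve\|_A^2\le\|e\|_A^2-\alpha\|Ae\|^2$, then the TGM contracts the energy norm by the factor $\sqrt{1-\alpha/\gamma}$.

\section{Projector operators for Toeplitz matrices}\label{sec:proj}

We first explain where integer size reductions come from. Related preserver problems for Toeplitz matrices are treated in \cite{ABHL}.

\begin{proposition}\label{rigid}
Let $P\in\C^{n\times k}$ have rank $k\ge2$, and let its first column have fewer than $k$ nonzero entries. If $P^HT_n(f)P$ is Toeplitz for every scalar admissible $f$, then $P_{ij}=\sigma^jP_{i-gj,0}$ for an integer $g\neq0$ and a number $\sigma$ with $|\sigma|=1$.
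\end{proposition}

\begin{proof}
Let $p_j(\zeta)=\sum_iP_{ij}\zeta^i$. The entry $(i,j)$ of $P^HT_n(f)P$ is the mean of $fp_j\overline{p_i}$ on the unit circle. The admissible symbols span all trigonometric polynomials, so $p_j\overline{p_i}$ depends there only on $j-i$. Hence $|p_j|=|p_0|$ on the circle, and $p_j=p_0\psi^j$ for a rational function $\psi$ of modulus one on the circle.

If $\psi$ had a pole in $\C\setminus\{0\}$, then $p_0$ would have a nonzero root of multiplicity at least $k-1$. For a nonzero polynomial with at most $k-1$ terms this is impossible, since it would give a singular Vandermonde matrix with distinct nodes (Haj\'os' lemma). By reflection in the circle, $\psi$ has no zero in $\C\setminus\{0\}$ either. So $\psi=\sigma\zeta^g$, and the rank condition gives $g\ne0$.
\end{proof}

Up to the phases and the order of the columns, such a $P$ is a $g$-Toeplitz matrix, as in \cite{DSS}. For a single symbol the situation is different.

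\begin{theorem}\label{main}
Let $f,h$ be admissible symbols, of block sizes $m,m'$, and let $1<g_-\le g_+<\infty$.
\begin{itemize}
\item[1.] If $f$ and $h$ have the same type, there are $k_0$ and $\gamma$ such that, for all $n$ and $k\ge k_0$ with $g_-\le n/k\le g_+$, some $P$ reduces $T_n(f)$ to $T_k(h)$ with constant $\gamma$.
\item[2.] If $T_n(f)$ can be reduced to $T_k(h)$ with a fixed constant for infinitely many pairs with $g_-\le n/k\le g_+$, then $f$ and $h$ have the same type.
\end{itemize}
\end{theorem}

The rest of the section proves this theorem.

\subsection{The norm of the kernel on an interval}

Let $\Pi$ be the space of tuples $p=(p_1,\dots,p_s)$ of polynomials with $\deg p_a<r_a$. It depends only on the type. Put $|p|^2=\sum_a|p_a|^2$. For a real interval $I$, closed on the left and open on the right, put
\[
E_I(p,\kappa)=\int_I|p(t)|^2dt+\|\kappa\|_I^2,\qquad (p,\kappa)\in\Pi\times K'.
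\]
The next lemma says that the positions of the zeros affect the norm of an element of $K$ only through small end point terms.

\begin{lemma}\label{energy}
There are a linear bijection $\Phi=\Phi_f:\Pi\to K$ and Hermitian quadratic forms $\tau_i$ on $\Pi\times K'$, for $i\in m\Z$, with the following properties.
\begin{itemize}
\item[1.] For $i<i'$ in $m\Z$,
\[
\|\Phi p+\kappa\|^2_{[i,i')}=E_{[i,i')}(p,\kappa)+\tau_{i'}(p,\kappa)-\tau_i(p,\kappa).
\]
\item[2.] If $i$ is an end point of $I$ and $|I|\ge\lambda_0$, then $|\tau_i|\le C|I|^{-1/2}E_I$, with $C$ independent of $i$ and $I$.
\item[3.] For each integer $\nu\ge1$, the elements of $N$ that are $O((1+|i|)^{\nu-1})$ form a space of dimension $\sum_a\min\{r_a,\nu\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrices $qq^H$ and $f$ have the same eigenvalues. Near $x_a$, let $w_a(x)$ be an analytic unit eigenvector of $qq^H$ for the $a$th vanishing eigenvalue. We choose these vectors orthonormal when the points $x_a$ coincide. For small real $\xi$, let $W_a(\xi)$ be the sequence whose block $j$ is
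\[
\sqrt m\;e^{-\ii(x_a+m\xi)j}\,w_a(x_a+m\xi),
\]
and define
\[
\Phi p=\sum_ap_a(\ii\partial_\xi)W_a(\xi)\big|_{\xi=0}.
\]
The operator $D^H$ multiplies each block of $W_a(\xi)$ by $q(x_a+m\xi)^H$. The norm of $q^Hw_a$ is the square root of the eigenvalue, so it is $O(|\xi|^{r_a})$. Since $\deg p_a<r_a$, we get $D^H\Phi p=0$.

Let $[p]_t^2=\sum_{a,\nu}|p_a^{(\nu)}(t)|^2$. For every smooth $G$, Leibniz' rule gives
\begin{equation}\label{leib}
p_a(\ii\partial_\xi)\big(e^{-\ii\xi t}G(\xi)\big)\big|_{\xi=0}=\sum_\nu\frac{p_a^{(\nu)}(t)}{\nu!}\,(\ii\partial_\xi)^\nu G(0).
\end{equation}
By Taylor's formula, $[p]_t$ changes by a bounded factor when $t$ moves a bounded distance. Therefore $|(\Phi p)_i|\le C[p]_i$, and $\Phi p\in K$.

Next we compare the squared norm of block $j$ of $\Phi p$ with $\int_{mj}^{mj+m}|p|^2$. Let $\mathcal D_{ab}$ be the operator $p_a(\ii\partial_\xi)\,\overline{p_b}(-\ii\partial_\eta)$ followed by evaluation at $\xi=\eta=0$, where the bar conjugates the coefficients. The difference of the two quantities is $\sum_{a,b}\mathcal D_{ab}(\zeta_{ab}^jG_{ab})$, where
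\begin{align*}
\zeta_{ab}&=e^{-\ii(x_a-x_b)-\ii m(\xi-\eta)},\\
G_{ab}&=m\,w_b(x_b+m\eta)^Hw_a(x_a+m\xi)-\delta_{ab}\int_0^me^{-\ii(\xi-\eta)t}dt .
\end{align*}
The quotient $G_{ab}/(\zeta_{ab}-1)$ is smooth near $(0,0)$. If $x_a\ne x_b$, its denominator does not vanish there. If $x_a=x_b$, the denominator is $\xi-\eta$ times a nonvanishing function, and $G_{ab}=0$ for $\xi=\eta$ by orthonormality. The difference is thus $\tau^0_{mj+m}(p)-\tau^0_{mj}(p)$, with
\[
\tau^0_{mj}(p)=\operatorname{Re}\sum_{a,b}\mathcal D_{ab}\Big(\zeta_{ab}^j\frac{G_{ab}}{\zeta_{ab}-1}\Big).
\]
By \eqref{leib} in both variables, $|\tau_i^0(p)|\le C[p]_i^2$.

If $p\ne0$ has maximal degree $d$, it follows that $\|\Phi p\|^2_{[0,t)}$ grows exactly like $t^{2d+1}$. So $\Phi$ is injective, and it is bijective by Lemma~\ref{kernel}. Moreover $\Phi p$ is $O((1+|i|)^{\nu-1})$ if and only if $d<\nu$, which proves item 3.

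It remains to treat the cross terms. The map $\sigma\mapsto\sigma(S^{-1}\cdot,S^{-1}\cdot)$ on the sesquilinear forms on $K\times K'$ has no eigenvalue of modulus one. Hence there is a form $\sigma$ such that
\[
\sum_{i=0}^{m-1}\varphi_i\overline{\kappa_i}=\sigma(S^{-1}\varphi,S^{-1}\kappa)-\sigma(\varphi,\kappa),\qquad\varphi\in K,\ \kappa\in K'.
\]
Item 1 holds with $\tau_{mj}(p,\kappa)=\tau^0_{mj}(p)+2\operatorname{Re}\sigma(S^{-j}\Phi p,S^{-j}\kappa)$.

Both $\|\cdot\|_{[0,\lambda_0)}$ and $\|\cdot\|_{[-\lambda_0,0)}$ are norms on $N$. In the situation of item 2 we therefore have
\[
|\tau_i(p,\kappa)|\le C[p]_i^2+C[p]_i\|\kappa\|_I.
\]
Rescaling $I$ to unit length gives $[p]_i^2\le C|I|^{-1}\int_I|p|^2$, and item 2 follows.
\end{proof}

\subsection{A banded isometry}

\begin{proposition}\label{isometry}
Let $f,h$ be admissible symbols of the same type, and let $1<g_0\le g_+$. For every real $g\in[g_0,g_+]$ there is a $g$-banded matrix $Q$, with constant independent of $g$, such that
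\[
Q^HQ=I,\qquad QK_h=K_f,\qquad Q^HN_f=K_h .
\]
\end{proposition}

\begin{proof}
Number the zeros so that $f$ and $h$ have the same space $\Pi$. Put $p^g(t)=\sqrt g\,p(gt)$, $\Phi=\Phi_f$ and $\Psi p=\Phi_hp^g$. Let $d=\dim N_f$, and let $\Lambda$ be a large multiple of $m'$. For $\mu\in\Z$ define
\[
j_\mu=\mu\Lambda,\quad i_\mu=m\big\lfloor g(\mu+\tfrac12)\Lambda/m\big\rfloor,\quad
J_\mu=[j_\mu,j_{\mu+1}),\quad I_\mu=[i_\mu,i_{\mu+1}).
\]
The coarse blocks $J_\mu$ and the fine blocks $I_\mu$ are staggered: $gj_\mu<i_\mu<gj_{\mu+1}$.

Let $\tau_i$ be the forms of Lemma~\ref{energy} for $f$. Let $\tau'_\mu(p)$ be the value at $(p^g,0)$ of the form for $h$ with index $j_\mu$. On $\Pi\times K_f'$ consider
\[
U_\mu=E_{[gj_\mu,i_\mu)}+\tau_{i_\mu}-\tau'_\mu,\qquad
V_\mu=E_{[i_\mu,gj_{\mu+1})}+\tau'_{\mu+1}-\tau_{i_\mu}.
\]
Since $\int_{I/g}|p^g|^2=\int_I|p|^2$, item 1 of Lemma~\ref{energy}, for $h$ and for $f$, gives
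\begin{align}
U_\mu+V_\mu&=\|\Psi p\|^2_{J_\mu}+\|\kappa\|^2_{[gj_\mu,gj_{\mu+1})},\label{coarse}\\
V_\mu+U_{\mu+1}&=\|\Phi p+\kappa\|^2_{I_\mu}.\label{fine}
\end{align}
The intervals in $U_\mu$ and $V_\mu$ have length at least $\Lambda/2-m$, also after division by $g$. For large $\Lambda$, item 2 of the lemma bounds each end point term by half of the corresponding $E$. So $U_\mu\ge0$ and $V_\mu\ge0$. We fix such a $\Lambda$, independent of $g$ and $\mu$, with $\Lambda\ge d$ and $(g_0-1)\Lambda\ge d+m$. Then $|I_\mu|\ge\Lambda+d$.

All these forms have rank at most $d$. There are therefore linear maps $u_\mu$, $v_\mu$, $\Gamma_\mu$, with values in $\C^d$, $\C^\Lambda$, $\C^d$ respectively, such that
\[
U_\mu=\|u_\mu(p,\kappa)\|^2,\qquad V_\mu=\|v_\mu(p,\kappa)\|^2,\qquad
\|\kappa\|^2_{[gj_\mu,gj_{\mu+1})}=\|\Gamma_\mu\kappa\|^2 .
\]
If two linear maps into Euclidean spaces $H_1,H_2$ have the same norm at every vector, and $\dim H_1\le\dim H_2$, then an isometry $H_1\to H_2$ carries the first map to the second. By \eqref{coarse} and \eqref{fine}, we obtain unitary matrices $X_\mu$ of order $\Lambda+d$ and isometries $Y_\mu:\C^{\Lambda+d}\to\C^{|I_\mu|}$ such that, for all $(p,\kappa)$,
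\[
X_\mu\begin{bmatrix}(\Psi p)|_{J_\mu}\\ \Gamma_\mu\kappa\end{bmatrix}=\begin{bmatrix}u_\mu(p,\kappa)\\ v_\mu(p,\kappa)\end{bmatrix},\qquad
Y_\mu\begin{bmatrix}v_\mu(p,\kappa)\\ u_{\mu+1}(p,\kappa)\end{bmatrix}=(\Phi p+\kappa)|_{I_\mu}.
\]

Define an operator $\widetilde Q$ on coarse sequences with $d$ auxiliary entries attached to each block $J_\mu$. It applies all the $X_\mu$, joins the last $\Lambda$ outputs of $X_\mu$ to the first $d$ outputs of $X_{\mu+1}$, and applies $Y_\mu$. Its rows and columns are finitely supported, $\widetilde Q^H\widetilde Q=I$, and
\[
\widetilde Q\big(\Psi p,(\Gamma_\mu\kappa)_\mu\big)=\Phi p+\kappa .
\]
Let $Q$ be obtained by deleting the auxiliary columns. Taking $\kappa=0$ gives $Q\Psi p=\Phi p$, and applying $\widetilde Q^H$ gives $Q^H(\Phi p+\kappa)=\Psi p$. A column with index in $J_\mu$ is a unit vector supported in $I_{\mu-1}\cup I_\mu$. Hence $Q$ is $g$-banded with constant $2g_+\Lambda+m$.
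\end{proof}

\subsection{Construction of the projector}\label{construction}

We prove item 1 of Theorem~\ref{main}. Put $g_0=(1+g_-)/2$, let $g\in[g_0,g_+]$, and take $Q$ from Proposition~\ref{isometry}. All constants below are independent of $g$.

We have $(QD_h)^HN_f=D_h^HK_h=0$ and $(Q^HD_f)^HK_h=D_f^HK_f=0$. Lemma~\ref{division}, applied to $f$ and to $h$, gives a $g$-banded $\mathcal P$ and a $1/g$-banded $\mathcal R$ with
\begin{equation}\label{inter}
D_f\mathcal P=QD_h,\qquad D_h\mathcal R=B_hQ^HD_f .
\end{equation}
Since $Q^HQ=I$, and $D_h$ is injective and commutes with $B_h$, it follows that
\begin{equation}\label{galerkin}
\mathcal P^HL(f)\mathcal P=L(h),\qquad \mathcal R\mathcal P=B_h .
\end{equation}
In particular $\mathcal P$ is bounded below on $\ell^2$.

Let $X=I-QB_hQ^H$. By \eqref{inter}, $D_f(I-\mathcal P\mathcal R)=XD_f$. For $\psi\in K_h$ we have $X^HQ\psi=Q\psi-QB_h^H\psi=0$. So $X^HK_f=0$, and Lemma~\ref{division} gives $X=D_fB_f^{-1}Y$ with $Y$ bounded. This has two consequences. First, $I-\mathcal P\mathcal R=B_f^{-1}YD_f$. Second, $X$ is normal because $B_h$ is, so that $\|Xz\|=\|X^Hz\|\le C\|D_f^Hz\|$. Thus, for $u\in\ell^2$,
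\begin{equation}\label{approx}
\|u-\mathcal P\mathcal Ru\|\le C\|D_fu\|,\qquad
\|D_f(u-\mathcal P\mathcal Ru)\|\le C\|L(f)u\| .
\end{equation}

We now pass to finite matrices by keeping only whole columns, as the cutting matrices of \cite{ADS} do. Let $c\in m\Z$ be a common band constant for $Q$, $\mathcal P$ and $\mathcal R^H$, valid for all $g\in[g_0,g_+]$. Given $n$ and $k\ge k_0=4c/(g_--1)$ with $g_-\le n/k\le g_+$, choose
\[
g=(n-2c)/k\in[g_0,g_+].
\]
Replace $Q$, $\mathcal P$, $\mathcal R$ by $S^{c/m}Q$, $S^{c/m}\mathcal P$, $\mathcal RS^{-c/m}$. Relations \eqref{inter}--\eqref{approx} are unchanged. The entries $Q_{ij}$, $\mathcal P_{ij}$, $\mathcal R_{ji}$ now vanish unless $gj\le i\le gj+2c$, that is, unless
\begin{equation}\label{cone}
i\ge gj\qquad\text{and}\qquad n-i\ge g(k-j).
\end{equation}
So the columns $0,\dots,k-1$ of $\mathcal P$ are supported in $\{0,\dots,n-1\}$. They form the projector $P$. Properties (P1) and (P3) follow from \eqref{galerkin}, and (P2) holds with width $2c$.

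For $u\in\C^n$, let $v\in\C^k$ be the restriction of $\mathcal Ru$ to $\{0,\dots,k-1\}$. By \eqref{cone}, the discarded entries involve only entries of $u$ of depth at most $2c$. By \eqref{subst}, there is a constant $M_0\ge1$ with
\begin{equation}\label{trunc}
\|\mathcal P\mathcal Ru-Pv\|\le C\|D_fu\|_{<M_0}.
\end{equation}
Together with the first estimate in \eqref{approx}, this gives (P4). \hfill$\square$

\subsection{The type is invariant}

We prove item 2 of Theorem~\ref{main}. For each pair $(n,k)$, move the origin of the columns to a multiple $j_0$ of $m'$ nearest to $k/2$. Move the origin of the rows to a multiple of $m$ nearest to $(n/k)j_0$. Along a subsequence, $n/k\to g$ and the projectors converge entrywise to a $g$-banded matrix $\mathcal P$. Testing (P1) and (P3) on finitely supported vectors shows that $\|D_f\mathcal Pv\|=\|D_hv\|$ and that $\mathcal P$ is bounded below on $\ell^2$.

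Let $\mathcal R=(\mathcal P^H\mathcal P)^{-1}\mathcal P^H$, so that $\mathcal P\mathcal R$ is the orthogonal projection on the range of $\mathcal P$. For finitely supported $u$, the minimizers in (P4) are bounded by (P3). Taking a weak limit of them, and then using density, we find for $u\in\ell^2$
\[
\|u-\mathcal P\mathcal Ru\|\le C\|D_fu\|,\qquad\text{hence}\qquad
\|D_h\mathcal Ru\|=\|D_f\mathcal P\mathcal Ru\|\le C\|D_fu\| .
\]
The inverse of a bounded, boundedly invertible, positive definite band matrix has entries that decay exponentially away from the diagonal \cite{DMS}. So $\mathcal R_{ji}$ decays exponentially in $|i-gj|$. Thus $\mathcal P$ and $\mathcal R$ preserve each order of polynomial growth, and products are associative on such sequences.

Let $Z_f^\nu$ be the space of sequences $\varphi$ with $D_f\varphi=0$ and $\varphi_i=O((1+|i|)^{\nu-1})$. Item 3 of Lemma~\ref{energy}, applied to the symbol $qq^H$ with the factor $q^H$, gives
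\[
\dim Z_f^\nu=\sum_a\min\{r_a,\nu\}.
\]

Suppose that $y$ decays exponentially and $|y^Hu|\le C\|D_fu\|$ on $\ell^2$. We claim that $y^HZ_f^\nu=0$. By the Riesz representation theorem, $y=D_f^Hy'$ with $y'\in\ell^2$. The Fourier series of $y'$ is $(q^H)^{-1}$ times that of $y$, so it is meromorphic near the real axis. Being square integrable, it has no real poles. Hence $y'$ decays exponentially, and $y^H\varphi=(y')^HD_f\varphi=0$ for $\varphi\in Z^\nu_f$.

Apply the claim to the rows of $D_h\mathcal R$ and of $I-\mathcal P\mathcal R$, and its analogue for $h$ to the rows of $D_f\mathcal P$. We obtain $\mathcal RZ_f^\nu\subset Z_h^\nu$, $\mathcal P\mathcal R=I$ on $Z_f^\nu$, and $\mathcal PZ_h^\nu\subset Z_f^\nu$. Also $\mathcal R\mathcal P=I$. So $\dim Z_f^\nu=\dim Z_h^\nu$ for all $\nu$. The successive differences of these dimensions count the indices with $r_a\ge\nu$, and the types agree. \hfill$\square$

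\section{Proof of convergence}\label{sec:conv}

From now on, the projectors are those of Section~\ref{construction}.

\subsection{Two-grid estimates}

The optimality of the TGM already follows from (P4). For the V-cycle we need an estimate in the energy norm. Let $A=T_n(f)$ and $u\in\C^n$. The sequence $L(f)u$ equals $Au$ on $\{0,\dots,n-1\}$, and its other entries involve only entries of $u$ of bounded depth. After increasing $M_0$, we obtain from \eqref{subst}, \eqref{approx} and \eqref{trunc}
\begin{equation}\label{twogrid}
\min_{v\in\C^k}\|u-Pv\|_A^2\le C\big(\|Au\|^2+\|Du\|_{<M_0}^2\big).
\end{equation}
Without the last term, this would be the hypothesis of McCormick's V-cycle theory \cite{Mc}. That term comes from the cutting, and we have to control its sum over all levels. We use the weighted norm
\[
\|z\|_*^2=\sum_i\frac{|z_i|^2}{1+\rho_n(i)} .
\]

\begin{lemma}\label{boundary}
Let $f$ be admissible. For all $M,\varepsilon>0$ there is $C$ such that, for all $n$ and all $u\in\C^n$,
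\[
\|Du\|_{<M}^2\le C\|T_n(f)u\|^2+\varepsilon\|Du\|_*^2 .
\]
\end{lemma}

\begin{proof}
Otherwise there are $u^\nu\in\C^{n_\nu}$ such that $z^\nu=Du^\nu$ satisfies
\[
\|z^\nu\|_{<M}=1,\qquad \|z^\nu\|_*^2\le1/\varepsilon,\qquad \|T_{n_\nu}(f)u^\nu\|\to0 .
\]
Each $T_n(f)$ is invertible, so $n_\nu\to\infty$. Along a subsequence, the same end carries at least half of $\|z^\nu\|^2_{<M}$. We treat the left end. For the right end, fix $n_\nu$ modulo $m$, translate by a multiple of $m$, and argue symmetrically.

The $z^\nu$ vanish to the left of a fixed index, and $|z_i^\nu|^2\le(1+|i|)/\varepsilon$. A subsequence therefore converges entrywise to some $z\ne0$ with
\[
\sum_{i\ge0}\frac{|z_i|^2}{1+i}<\infty,\qquad (D^Hz)_i=0\quad(i\ge0).
\]
By \eqref{adj}, for large $j$ block $j$ of $z$ is a finite sum $\sum_\lambda\lambda^j\pi_\lambda(j)$ with vector polynomials $\pi_\lambda\neq0$. Each term is a linear combination of finitely many translates of the sum, so it has the same summability property. This forces $|\lambda|<1$, and $z$ decays exponentially. Now $z^Hz^\nu=(D^Hz)^Hu^\nu=0$. Dominated convergence gives $\|z\|^2=0$, a contradiction.
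\end{proof}

\subsection{Multigrid convergence}

\begin{theorem}\label{vcycle}
Fix a finite set of admissible symbols of the same type, and numbers $1<g_-\le g_+$, $\beta\ge1$ and $0<\varepsilon<1$. Let $k_0$ be as in Theorem~\ref{main}, for all pairs of these symbols. There is a constant $C_\varepsilon$, depending only on these data, with the following property.

Let $f_0,\dots,f_{l_*}$ belong to the set, let $g_-\le n_l/n_{l+1}\le g_+$, and let $n_{l_*}\ge k_0$. Let $P_l$ be the projector of Section~\ref{construction} from $A_l=T_{n_l}(f_l)$ to $A_{l+1}=T_{n_{l+1}}(f_{l+1})$. Suppose that the pre-smoothers satisfy \eqref{smooth} and that the post-smoothers do not increase the energy norm of the error. Then, for every $\theta\ge1$, one cycle changes the error $e_0$ into an error $e_0'$ with
\begin{equation}\label{rate}
\|e_0'\|_{A_0}^2\le\frac{C_\varepsilon+\varepsilon\alpha}{C_\varepsilon+\alpha}\,\|e_0\|_{A_0}^2 .
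\end{equation}
\end{theorem}

\begin{proof}
Follow the first descent from level $0$ to level $l_*$. Let $e_l$ and $\tilde e_l$ be the errors before and after pre-smoothing, so that $e_{l+1}=A_{l+1}^{-1}P_l^HA_l\tilde e_l$. Put $\tilde e_{l_*}=0$ and
\[
\delta_l=\|e_l\|_{A_l}^2-\|\tilde e_l\|_{A_l}^2,\qquad \Delta=\sum_{l\le l_*}\delta_l,\qquad \mathcal E=\|e_0\|_{A_0}^2 .
\]

\emph{Energy balance.} The cycle at level $l$ decreases the squared energy norm of the error by at least $\sum_{j\ge l}\delta_j$. This follows by induction from the coarsest level. Let $e$ be the coarse error after the $\theta$ calls. The calls after the first do not increase its norm, so $\|e\|^2_{A_{l+1}}\le\|e_{l+1}\|^2_{A_{l+1}}-\sum_{j>l}\delta_j$. The corrected error at level $l$ is the $A_l$-orthogonal sum $(\tilde e_l-P_le_{l+1})+P_le$. Its squared norm is $\|\tilde e_l\|_{A_l}^2-\|e_{l+1}\|^2_{A_{l+1}}+\|e\|^2_{A_{l+1}}$, which completes the induction. Consequently
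\begin{equation}\label{balance}
\|e_0'\|_{A_0}^2\le\mathcal E-\Delta=\sum_{l<l_*}\min_v\|\tilde e_l-P_lv\|_{A_l}^2 .
\end{equation}
Let $D_l=D_{f_l}$ and $z_l=D_l\tilde e_l$. Measuring depths at level $l$ by $\rho_{n_l}$, put
\[
\Theta(M)^2=\sum_{l<l_*}\|z_l\|_{<M}^2 .
\]
By \eqref{twogrid} and \eqref{smooth},
\begin{equation}\label{first}
\mathcal E-\Delta\le C_1\big(\Delta/\alpha+\Theta(M_0)^2\big).
\end{equation}

\emph{Growth of $\Theta$.} Let $Q_l$ be the isometry associated with $P_l$, and let $y_{l+1}=Q_l^Hz_l$. For $v\in\C^{n_{l+1}}$, relation \eqref{inter} gives
\[
(D_{l+1}v)^Hy_{l+1}=(P_lv)^HA_l\tilde e_l=(D_{l+1}v)^HD_{l+1}e_{l+1}.
\]
Thus $D_{l+1}e_{l+1}$ is the orthogonal projection of $y_{l+1}$ on $D_{l+1}\C^{n_{l+1}}$, and
\[
\eta_l^2:=\|z_l\|^2-\|z_{l+1}\|^2=\big(\|z_l\|^2-\|y_{l+1}\|^2\big)+\|y_{l+1}-D_{l+1}e_{l+1}\|^2+\delta_{l+1}
\]
is a sum of three nonnegative terms. The second condition in \eqref{smooth} also holds at level $l_*$, so
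\[
\|y_{l+1}-z_{l+1}\|^2=\|y_{l+1}-D_{l+1}e_{l+1}\|^2+\|e_{l+1}-\tilde e_{l+1}\|^2_{A_{l+1}}\le\beta\eta_l^2 .
\]

By \eqref{cone}, the entries of $y_{l+1}$ of depth at least $M$ depend only on entries of $z_l$ of depth at least $g_0M$. Since $\|Q_l^H\|=1$, we have $\|y_{l+1}\|_{\ge M}\le\|z_l\|_{\ge g_0M}$. Passing to the complementary entries gives $\|z_l\|^2_{<g_0M}\le\eta_l^2+\|y_{l+1}\|^2_{<M}$, and hence
\[
\|z_l\|_{<g_0M}\le\|z_{l+1}\|_{<M}+(1+\sqrt\beta)\,\eta_l .
\]
We have $z_{l_*}=0$ and $\sum\eta_l^2\le\mathcal E$. Minkowski's inequality now yields
\[
\Theta(g_0M)\le\Theta(M)+(1+\sqrt\beta)\sqrt{\mathcal E},\qquad M>0 .
\]
Therefore $\Theta(g_0^\nu M_0)\le\Theta(M_0)+\nu(1+\sqrt\beta)\sqrt{\mathcal E}$, and
\begin{equation}\label{second}
\sum_{l<l_*}\|z_l\|_*^2\le\Theta(M_0)^2+\sum_{\nu\ge1}g_0^{1-\nu}\,\Theta(g_0^\nu M_0)^2\le C_2\big(\Theta(M_0)^2+\mathcal E\big).
\end{equation}

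\emph{Absorption of the boundary term.} Apply Lemma~\ref{boundary} with parameters $M_0$ and $\varepsilon'$ to each $\tilde e_l$, and sum. By \eqref{smooth} and \eqref{second},
\[
\Theta(M_0)^2\le C(\varepsilon')\Delta/\alpha+\varepsilon'C_2\big(\Theta(M_0)^2+\mathcal E\big).
\]
Choose $\varepsilon'$ so that $\varepsilon'C_2\le1/2$ and $2\varepsilon'C_1C_2\le\varepsilon$. Substitution in \eqref{first} gives
\[
\mathcal E-\Delta\le C_\varepsilon\Delta/\alpha+\varepsilon\mathcal E .
\]
So $\Delta\ge(1-\varepsilon)\alpha\,\mathcal E/(C_\varepsilon+\alpha)$, and \eqref{rate} follows from \eqref{balance}.
\end{proof}

\subsection{Cost and mirror points}

Let $f$ be admissible, let $g>1$ be real, and let $n_0=n$ be arbitrary. Take $f_l=f$, $g_-=g$, $g_+=2g$, and $n_{l+1}=\lfloor n_l/g\rfloor$ as long as this number is at least $k_0$. All matrices and projectors are banded. With a fixed smoother from Lemma~\ref{smoothers}, a cycle costs $O(\sum_l\theta^ln_l)$ operations, which is $O(n)$ when $\theta<g$. By Theorem~\ref{vcycle} with $\varepsilon=1/2$, the method is optimal for every integer $\theta$ with
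\[
1\le\theta<g .
\]
In \cite{DSS}, optimality is obtained for circulant matrices, integer $g$ and $1<\theta<g$, and the zeros must avoid mirror points. No condition on their positions is needed here.

For $\nu$ Richardson steps we have $\alpha=2\nu\omega$ and $\beta=1$. Since $\varepsilon$ is arbitrary in \eqref{rate}, the V-cycle contraction factor also tends to zero as $\nu\to\infty$, uniformly in $n$.

\section{Examples}\label{sec:ex}

\subsection{A size reduction by $3/2$}

For $f(x)=2-2\cos x$, a projector with (P1) can be written by hand. Let $n=3t-1$ and $k=2t-1$. Number the unknowns from $1$, and set $v_0=v_{2t}=0$. With $\sigma_\mu=v_{2\mu+1}-(v_{2\mu}+v_{2\mu+2})/2$, define $u=Pv$ by
\[
u_{3\mu}=\frac{3v_{2\mu}}{\sqrt6},\quad
u_{3\mu+1}=\frac{2v_{2\mu}+v_{2\mu+2}}{\sqrt6}+\sigma_\mu,\quad
u_{3\mu+2}=\frac{v_{2\mu}+2v_{2\mu+2}}{\sqrt6}+\sigma_\mu .
\]
Put $d_\mu=v_{2\mu+2}-v_{2\mu}$. The two coarse differences in a cell are $d_\mu/2\pm\sigma_\mu$. The three fine differences are $d_\mu/\sqrt6$ and $d_\mu/\sqrt6\pm\sigma_\mu$. Both sums of squares equal $d_\mu^2/2+2\sigma_\mu^2$, so $P^HT_n(f)P=T_k(f)$. The map from coarse to fine differences is an isometry with the properties in Proposition~\ref{isometry}.

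\subsection{Zeros at $0$ and $\pi$, and a block symbol}

The symbol $f(x)=(2-2\cos x)(2+2\cos x)^2$ is a test case in \cite{DSS}, where $g=3$ is used because its zeros are mirror points for $g=2$. Its type is $\{2,4\}$. By Theorem~\ref{main}, $T_n(f)$ can be reduced to $T_{\lfloor n/2\rfloor}(f)$ with a fixed constant for all large $n$. The same holds for a coarse symbol with zeros of orders $2$ and $4$ at any two distinct points. It fails for $(2-2\cos x)^2$, which has the same maximal order, and for $(2-2\cos x)^3$, which has the same total order.

The stiffness symbol of quadratic Lagrange elements is
\[
f(x)=\frac13\begin{bmatrix}16&-8-8e^{\ii x}\\-8-8e^{-\ii x}&14+2\cos x\end{bmatrix},\qquad \det f(x)=\frac{16}{3}(2-2\cos x).
\]
It has type $\{2\}$, so it can be reduced to itself or to the scalar symbol $2-2\cos x$, with any size reduction greater than one. A passage from block to scalar symbols by aggregation, with reduction equal to the block size, is studied in \cite{BDFF2}.

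\subsection{Two limits of the result}

The hypothesis $g_->1$ cannot be dropped. The symbols $f=3-2\cos x$ and $h=1$ both have empty type. For $n=k$, (P1) would give $T_n(f)^{-1}=PP^H$. This contradicts (P2) for large $n$, since all entries of $T_n(f)^{-1}$ are positive.

Theorem~\ref{main} is also false for circulant matrices. For $f=2+2\cos x$, the circulant matrix of odd order is positive definite and that of even order is singular. No projector of full rank carries the first to the second. In the Toeplitz case the two ends leave room to fit the sizes.

\section{Conclusions and future work}\label{sec:final}

For unilevel banded Toeplitz and block Toeplitz matrices with admissible symbols, the list of the orders of the zeros is the only obstruction to a reduction in the sense of Definition~\ref{good}, at any ratio greater than one. The coarse size, the block size and the positions of the zeros can be prescribed, and the resulting V-cycle is optimal.

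There is a price. The columns of the projector are no longer translates of one stencil, so $O(n)$ coefficients are stored. Our bound for the bandwidth grows like $1/(g-1)$ as $g\to1$. The constant in Lemma~\ref{boundary} comes from a compactness argument, and we have not tested the method numerically. It would be useful to find the smallest bandwidth for a given symbol, and to use the freedom in the blocks $X_\mu$ and $Y_\mu$ to improve the rate. The multilevel case is open. There the Fej\'er--Riesz factorization is not available, and we do not know which ratios and coarse symbols can occur.

\end{document}
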